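\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Logarithmic stabilization of the wave-plate system with positive energy by one internal damping, for almost every coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A wave equation and a hinged Euler--Bernoulli plate equation on a bounded $C^4$ domain are coupled through a bounded real coefficient $c$, and one of them carries a bounded damping $d\ge0$. The energy is assumed to be positive definite. Fu and L\"u obtained logarithmic decay when $c$ and $d$ have positive lower bounds on a common open set, and asked what happens for disjoint regions. We prove that, for almost every $c$, every nonzero damping makes sufficiently smooth solutions decay like $1/\log t$, wherever it is placed and in every dimension. Here ``almost every'' means that a smooth random function, of arbitrarily small size and support, is added to an arbitrary bounded coupling. The same decay holds without any perturbation whenever $cd\ne0$ on a set of positive measure. For disjoint regions, some couplings must be excluded: in a ball there are arbitrarily small smooth nonnegative couplings, positive on a shell, which admit undamped periodic solutions.
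\end{abstract}

\noindent{\bf Key Words}. Logarithmic decay, indirect damping, wave-plate system, disjoint damping and coupling, doubling inequality, random coupling.

\section{Introduction}

On a bounded domain $\Omega\subset\R^n$, $n\ge1$, whose boundary $\Gamma$ is of class $C^4$, we study the system
\begin{equation}\label{sys}
\begin{cases}
y_{tt}-\Delta y+c(x)z+\alpha d(x)y_t=0&\text{in }\R^+\times\Omega,\\
z_{tt}+\Delta^2z+c(x)y+(1-\alpha)d(x)z_t=0&\text{in }\R^+\times\Omega,\\
y=z=\Delta z=0&\text{on }\R^+\times\Gamma.
\end{cases}
\end{equation}
The coupling $c\in L^\infty(\Omega)$ is real and the damping $d\in L^\infty(\Omega)$ is nonnegative. The damping acts on the wave if $\alpha=1$ and on the plate if $\alpha=0$. The other component can lose energy only through the coupling.

For a single wave equation, damping on any open set gives logarithmic decay, and this rate is optimal in general (Lebeau \cite{L}, Burq \cite{B}). Burq and Moyano \cite{BM} showed that a set of positive measure suffices. For the indirect stabilization of coupled systems under geometric conditions, see \cite{ACK,AL}.

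Without geometric conditions, Fu \cite{F} proved logarithmic decay for two weakly coupled wave equations, and Cui and Wang \cite{CW} did so for coupling by velocities. The work closest to ours is that of Fu and L\"u \cite{FL}. They obtained the rate $1/\log t$ for \eqref{sys} when $c\ge0$ and
\begin{equation}\label{overlap}
c\ge c_0>0\ \text{in }\omega_c,\qquad d\ge d_0>0\ \text{in }\omega_d,\qquad \omega_c\cap\omega_d\ne\emptyset,
\end{equation}
with $\omega_c$ and $\omega_d$ open. All three results require the two regions to overlap, and the case $\omega_c\cap\omega_d=\emptyset$ is posed as an open problem in \cite[Section 2]{FL}.

Some results for disjoint regions are known for pairs of wave equations. There are polynomial rates in dimension one \cite{AL,ABN}, strong stability under geometric assumptions in higher dimensions \cite{ABN}, and a one-dimensional counterexample for coupling by velocities \cite{CW}. Generic choices of coefficients have been used in controllability, for instance in \cite{MS,LPT}.

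In this paper we show that the answer to the question of Fu and L\"u is positive for almost every coupling and negative for some. Assume that the energy is positive definite, which is necessary for decay. After a small smooth random perturbation of any given coupling, almost surely \emph{every} damping $d\not\equiv0$ gives the rate $1/\log t$, for both values of $\alpha$. Without a perturbation, we replace \eqref{overlap} by the condition $cd\not\equiv0$, with no sign or continuity assumption on $c$. Finally, in balls we construct smooth nonnegative couplings for which no damping placed outside the coupling region stabilizes the system.

The proof in \cite{FL} recovers the undamped component from the damped one on $\omega_c\cap\omega_d$. For disjoint regions this step is not available. Instead we reduce the resolvent estimate to a lower bound for the least singular value of a rectangular matrix that depends on the coupling. The main point is that, wherever this singular value is very small, its \emph{second} derivative along a suitable rapidly oscillating perturbation of $c$ is much larger. A sublevel set estimate then shows that it is seldom very small. No simplicity or gap assumption on the spectrum is needed. To locate the perturbation we adapt the subcube argument of Logunov and Malinnikova \cite{LM} to the coupled system.

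Section \ref{s2} states the results. Section \ref{s3} derives local estimates for the stationary system from Carleman inequalities. Section \ref{s4} contains two observability inequalities, and Section \ref{s5} completes the proofs.

\section{Statement of the main results}\label{s2}

Let $A=-\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$. On $\cH=L^2(\Omega)^2$ define the self-adjoint operators
\[
L_0=\diag(A,A^2),\qquad L_c=L_0+cJ,\qquad J(y,z)=(z,y).
\]
We write $U=(U_1,U_2)=(y,z)$, so the damped component is $U_j$ with $j=2-\alpha$. Norms and inner products without a subscript are those of $L^2$. The notation $f\not\equiv0$ means that $f\ne0$ on a set of positive measure.

Put $\mathcal D=\diag(\alpha d,(1-\alpha)d)$. The state space and the generator of \eqref{sys} are
\[
H=D(L_0^{1/2})\times\cH,\qquad \cA(U,U')=(U',-L_cU-\mathcal DU'),\qquad D(\cA)=D(L_0)\times D(L_0^{1/2}).
\]
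The energy $\frac12(\ip{L_cU}{U}+\|U_t\|^2)$ is nonincreasing. It is positive definite exactly when
\begin{equation}\label{pos}
\text{the lowest eigenvalue of $L_c$ is positive.}
\end{equation}
We say that \eqref{sys} is \emph{logarithmically stable} if for every integer $k\ge1$ there is a constant $C_k$, which may depend on $c$ and $d$, such that
\begin{equation}\label{decay}
\|e^{t\cA}X\|_H\le\frac{C_k}{\log^k(2+t)}\|X\|_{D(\cA^k)},\qquad X\in D(\cA^k),\ t\ge0.
\end{equation}

\begin{remark}
Condition \eqref{pos} is open in $L^\infty$. It holds if $\|c\|_{L^\infty}<\mu_1^{3/2}$, where $\mu_1$ is the first eigenvalue of $A$. Although not listed in \cite{FL}, it is necessary for \eqref{decay}. A zero eigenvalue of $L_c$ gives a stationary solution, and a negative one gives a solution whose energy stays below a negative number.
\end{remark}

We now define the random perturbation. Fix any closed cube $Q_0\subset\Omega$ with sides parallel to the axes, and any nonzero real $\theta_0\in C_0^\infty((0,1)^n)$. For $g\ge0$, divide $Q_0$ into $2^{gn}$ equal cubes $q=x_q+[0,\ell_g]^n$, and call this family $\mathcal Q_g$. Let $\Xi$ be the set of families $\xi=(\xi_q)$ with $\xi_q\in[-1,1]$. Let $\PP$ be the probability under which the $\xi_q$ are independent and uniformly distributed. Set
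\begin{equation}\label{probe}
c_\xi(x)=\sum_{g\ge0}2^{-g^2}\sum_{q\in\mathcal Q_g}\xi_q\,(\Delta\theta_0)\Big(\frac{x-x_q}{\ell_g}\Big).
\end{equation}
These functions are smooth and supported in $Q_0$, and $\|c_\xi\|_{C^k}\le C(k,Q_0)\|\theta_0\|_{C^{k+2}}$ for all $\xi$ and $k$.

\begin{theorem}\label{t1}
Let $c_*\in L^\infty(\Omega)$ be real. There is a set $\Xi_*\subset\Xi$ with $\PP(\Xi_*)=1$ and the following property. If $\xi\in\Xi_*$ and $c=c_*+c_\xi$ satisfies \eqref{pos}, then \eqref{sys} is logarithmically stable for both $\alpha=0$ and $\alpha=1$ and for every nonnegative $d\in L^\infty(\Omega)$ with $d\not\equiv0$.
\end{theorem}

\begin{theorem}\label{t2}
Let $\alpha\in\{0,1\}$, let $c\in L^\infty(\Omega)$ be real and satisfy \eqref{pos}, and let $0\le d\in L^\infty(\Omega)$. If $cd\not\equiv0$, then \eqref{sys} is logarithmically stable.
\end{theorem}

\begin{theorem}\label{t3}
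Let $\alpha\in\{0,1\}$, $0<r_1<r_2<r_3$, $\Omega=B(0,r_3)$ and $\Sigma=\{r_1<|x|<r_2\}$. Every neighbourhood of $0$ in $C^\infty(\overline\Omega)$ contains a function $c$ with the following properties. It is positive in $\Sigma$, vanishes elsewhere and satisfies \eqref{pos}. For every $d$ vanishing in $\Sigma$, system \eqref{sys} has a nonzero time-periodic solution with data in $D(\cA)$.
\end{theorem}

\begin{remark}
Suppose that $c_*\ge0$ satisfies \eqref{pos} and $c_*\ge c_0>0$ in an open set $\omega_c\neq\emptyset$. Take $Q_0\subset\omega_c$ and $\theta_0$ small. Then every $c_*+c_\xi$ is nonnegative, satisfies \eqref{pos}, is at least $c_0/2$ in $\omega_c$, and has the same zero set as $c_*$. Thus the perturbation creates no overlap with the damping. Also, the law of $c_\xi$ does not depend on $c_*$, so Theorem \ref{t1} is a translation-invariant ``almost every'' statement of the kind studied in \cite{HSY}. It does not decide whether a prescribed coupling is exceptional.
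\end{remark}

\begin{remark}
The rate cannot be improved in general. Let $\Omega$ be a ball with $n\ge2$, let $c$ and $d$ vanish near $\Gamma$, and assume \eqref{pos}. The whispering gallery eigenfunctions of $A$ give unit vectors $X_l\in H$ and $\tau_l\to\infty$ with $\|(\cA-i\tau_l)X_l\|_H\le Ce^{-a\tau_l}$ for some $a>0$. Then $\|X_l\|_{D(\cA)}\le C\tau_l$, while $\|e^{t\cA}X_l\|_H\ge1/2$ for $t\le e^{a\tau_l}/C$.
\end{remark}

As in \cite{FL}, the decay is deduced from a resolvent bound.

\begin{theorem}\label{t4}
Under the assumptions of Theorem \ref{t1} or of Theorem \ref{t2}, the operator $\cA$ has no spectrum on $i\R$, and
\[
\|(\cA-i\tau)^{-1}\|_{\mathcal L(H)}\le Ce^{C|\tau|},\qquad\tau\in\R.
\]
\end{theorem}

\section{Carleman estimates and doubling inequalities}\label{s3}

In Sections \ref{s3} and \ref{s4} all functions are real, and \eqref{pos} is not used. We assume
\[
\|c\|_{L^\infty}\le R,\qquad \lambda\ge2,\qquad 0\le E\le\lambda^2.
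\]
Constants $C$ may change from line to line. They never depend on $\lambda$, $E$, $U$ or the number $\delta$ below. In this section they depend on $c$ only through $R$ and the other quantities named.

For $U=(y,z)\in D(L_0)$ put
\[
F=(L_c-E)U,\qquad \hat U=(y,z,\lambda^{-1}\Delta z),\qquad \mathcal P=\diag(\Delta+E,\Delta,\Delta).
\]
The components of $\hat U$ lie in $H^2\cap H_0^1$, and the equations give
\begin{equation}\label{ineq}
|\mathcal P\hat U|\le C\lambda|\hat U|+|F|\quad\text{a.e.},\qquad \|\hat U\|\le C\lambda(\|U\|+\|F\|).
\end{equation}

We need two Carleman estimates of known type; compare \cite{FI} for the first and \cite{DF,Ba} for the second. We include the proofs because the dependence on $E$ matters.

\begin{lemma}\label{carl}
There is a constant $C$ such that the following hold for all $E\ge0$ and $\sigma\ge C(1+\sqrt E)$.

{\rm(i)} Let $\varphi=e^{\mu\dist(\cdot,\Gamma)}$, with $\mu$ fixed and large. If $u\in H^2\cap H_0^1(\Omega)$ is supported in a fixed thin collar of $\Gamma$, then
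\[
\sigma^{3/2}\|e^{\sigma\varphi}u\|\le C\|e^{\sigma\varphi}(\Delta+E)u\|.
\]

{\rm(ii)} Let $r=|x|$, $\Theta(r)=r^{-\sigma-1}e^{\sigma r}$ and $0<\rho\le1/8$. If $u\in H^2(\R^n)$ is supported in $\{\rho/2\le r\le1/2\}$, then
\[
\sigma^{3/2}\|r^{1/2}\Theta u\|+\|\Theta u\|_{L^2(B(0,2\rho))}\le C\|r^2\Theta(\Delta+E)u\|.
\]
\end{lemma}

\begin{proof}
(i) Put $w=e^{\sigma\varphi}u$ and $f=\Delta\varphi+\mu^2\varphi$. Then $e^{\sigma\varphi}(\Delta+E)u=P_1w+P_2w+\sigma\mu^2\varphi w$, where
\[
P_1=\Delta+\sigma^2\mu^2\varphi^2+E,\qquad P_2=-2\sigma\nabla\varphi\cdot\nabla-\sigma f.
\]
The outward normal derivative of $\varphi$ on $\Gamma$ is $-\mu$. Integration by parts gives
\begin{align*}
\ip{P_1w}{P_2w}={}&\sigma\int\big(2\nabla^2\varphi(\nabla w,\nabla w)+\mu^2\varphi|\nabla w|^2+w\nabla f\cdot\nabla w\big)\\
&+\int(\sigma^3\mu^4\varphi^3-\sigma\mu^2\varphi E)w^2+\sigma\mu\int_\Gamma|\nabla w|^2.
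\end{align*}
Since $\nabla^2\varphi\ge-C\mu\varphi$, this is at least $\sigma^3\|w\|^2$ once $\mu$ and then $\sigma/(1+\sqrt E)$ are large. The term $\sigma\mu^2\varphi w$ is absorbed.

(ii) Put $r=e^t$, $\varphi(t)=\sigma(e^t-t)$ and $w=e^\varphi r^{(n-2)/2}u$. We work in $L^2(\R\times S^{n-1})$, with $\Delta_{S^0}=0$. The norm on the right of (ii) equals $\|P_1w+P_2w\|$, where now
\[
P_1=\partial_t^2+\Delta_{S^{n-1}}-\tfrac14(n-2)^2+\varphi'^2+Ee^{2t},\qquad P_2=-2\varphi'\partial_t-\varphi''.
\]
On the support of $w$ we have $-\sigma\le\varphi'\le-\sigma/2$ and $\varphi''=\varphi''''=\sigma e^t$. Hence
\[
2\ip{P_1w}{P_2w}=\int\Big(4\varphi''w_t^2+(4\varphi'^2\varphi''+4Ee^{2t}\varphi'-\varphi'''')w^2\Big)\ge\frac{\sigma^3}2\int e^tw^2.
\]
This bounds the first term in (ii), and shows that $\|P_2w\|\le\|P_1w+P_2w\|$. Moreover $P_2w=2|\varphi'|^{1/2}\partial_t(|\varphi'|^{1/2}w)$, and $w=0$ for $t\le\log(\rho/2)$. Poincar\'e's inequality on $(\log(\rho/2),\log(2\rho))$ bounds the second term.
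\end{proof}

Let $G\subset\Omega$ be open and connected. Given $U$ and a number $\delta>0$ with $\delta\ge\|F\|_{L^2(G)}$, define
\[
m(x,r)=m_U(x,r)=\|\hat U\|_{L^2(B(x,r))}+\delta.
\]

\begin{lemma}\label{doub}
If $B(x,8r)\subset G$ and $0<\rho\le r\le1/8$, then
\[
\log\frac{m(x,2\rho)}{m(x,\rho)}\le C\Big(1+\lambda r+\log\frac{m(x,8r)}{m(x,r)}\Big),\qquad C=C(n,R).
\]
\end{lemma}

\begin{proof}
Rescale $B(x,8r)$ to the unit ball, preserving $L^2$ norms. This replaces $\lambda$ by $\lambda'=1+8\lambda r$ in the first inequality of \eqref{ineq} and in the bound for $E$. So we may take $x=0$ and $r=1/8$, and we write $m(\rho)=m(0,\rho)$.

Let $\chi$ be a cutoff equal to $1$ on $\{3\rho/4\le|x|\le1/4\}$ and supported in $\{\rho/2\le|x|\le1/2\}$. Apply Lemma \ref{carl}(ii) to the components of $\chi\hat U$. For $\sigma\ge C\lambda'$ the term $C\lambda'|\chi\hat U|$ is absorbed. Estimate the commutators by Caccioppoli's inequality. Since $\Theta$ and $r^{1/2}\Theta$ decrease on $(0,1)$, we obtain
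\[
\Theta(\tfrac18)m(\tfrac18)+\Theta(2\rho)m(2\rho)\le C\lambda'\big(\Theta(\tfrac\rho2)m(\rho)+\Theta(\tfrac14)m(1)\big).
\]
Here $\Theta(1/8)\ge e^{\sigma/2}\Theta(1/4)$ and $\Theta(\rho/2)\le4^{\sigma+1}\Theta(2\rho)$. The choice $\sigma=C(\lambda'+\log(m(1)/m(1/8)))$ absorbs the last term and gives the claim.
\end{proof}

Fix a compact set $K\subset G$ and $a\ge1$. We call $(U,\delta)$ \emph{normalized} for $(G,K,a)$ if
\begin{equation}\label{norm}
\|F\|_{L^2(G)}\le\delta,\qquad \|\hat U\|_{L^2(G)}+\delta\le e^{a\lambda},\qquad \|\hat U\|_{L^2(K)}+\delta\ge e^{-a\lambda}.
\end{equation}

\begin{lemma}\label{glob}
{\rm(i)} For each compact $K'\subset G$ and each small $r>0$, there is $C$ such that every normalized pair satisfies $m(x,r)\ge e^{-C\lambda}$ for $x\in K'$.

{\rm(ii)} For each ball $B\subset\Omega$ there is $C$ such that
\[
\|U\|\le e^{C\lambda}\big(\|F\|+\|\hat U\|_{L^2(B)}\big),\qquad U\in D(L_0).
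\]
\end{lemma}

\begin{proof}
(i) Choose a connected compact subset of $G$ containing $K\cup K'$, and let $8r$ be less than its distance to $\partial G$. By covering $K$, we find $x\in K$ with $m(x,r)\ge e^{-C\lambda}$. Lemma \ref{doub} then gives $m(x',r)\ge m(x,r/2)\ge e^{-C'\lambda}$ for $|x'-x|\le r/2$. A bounded number of such steps reaches every point of $K'$.

(ii) We may assume $\|U\|=1$ and $\|F\|<1$. Apply Lemma \ref{carl}(i), with $\sigma=C\lambda$, to $\hat U$ times a cutoff equal to $1$ near $\Gamma$. By \eqref{ineq} and Caccioppoli's inequality,
\[
\|\hat U\|\le e^{C\lambda}\big(\|F\|+\|\hat U\|_{L^2(K_0)}\big)
\]
for a fixed compact $K_0\subset\Omega$. So $(U,\delta)$ is normalized for $(\Omega,K_0,C)$ whenever $\|F\|<\delta\le1$. Apply (i) and let $\delta\downarrow\|F\|$.
\end{proof}

At most points, and below a polynomially small scale, the order of vanishing is bounded independently of $\lambda$. The proof follows the subcube argument in \cite{LM}; see \cite{MZ} for scalar equations with potentials.

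\begin{lemma}\label{good}
Let $Q\subset G$ be a closed cube and $\varepsilon>0$. There are a constant $C$ and, for each large $\lambda$, a number $h\in[\lambda^{-C},\lambda^{-2}]$ with the following property. For every normalized pair, all $x\in Q$ outside a set of measure at most $\varepsilon$ satisfy $B(x,4h)\subset Q$ and
\begin{equation}\label{goodpt}
m(x,4h)\ge e^{-C\lambda},\qquad m(x',\rho)\ge\rho^C m(x,4h)\quad\text{for }x'\in B(x,h),\ 0<\rho\le h.
\end{equation}
\end{lemma}

\begin{proof}
For a cube $q\subset Q$ of side $\ell$ put
\[
\nu(q)=\lambda\ell+\sup_{x\in q,\ 0<\rho\le\ell}\log\frac{m(x,2\rho)}{m(x,\rho)}.
\]
This quantity does not increase when $q$ is replaced by a subcube. First divide $Q$ into equal cubes of a fixed side $s_0$, much smaller than $\min\{1,\dist(Q,\partial G)\}$. By Lemmas \ref{doub} and \ref{glob}(i), they satisfy $\nu\le C\lambda$.

\emph{Step 1.} We claim that, for a fixed large integer $k$, one of the $k^n$ equal subcubes $q'$ of a cube $q$ of side $\ell\le s_0$ satisfies
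\begin{equation}\label{half}
\nu(q')\le\tfrac12\nu(q)+C.
\end{equation}
Let $r=\sqrt n\,\ell/k$ and $\nu_*=\min_{q'}\nu(q')$. For $x'\in q'$, Lemma \ref{doub} with radius $2r$, applied at all points of $q'$, gives
\[
\nu_*\le C\Big(1+\lambda r+\log\frac{m(x',17r)}{m(x',r)}\Big).
\]
Covering $B(x',17r)$ by balls of radius $r$, we find $x''$ with $|x''-x'|\le17r$ and
\[
\log m(x'',r)\ge\log m(x',r)+\nu_*/C-C-\lambda r.
\]
Start at the centre $x_0$ of $q$ and repeat this $p=\lfloor\ell/(40r)\rfloor$ times. The points stay in $q$, and the last ball lies in $B(x_0,\ell)$. Therefore
\[
p(\nu_*/C-C-\lambda r)\le\log\frac{m(x_0,\ell)}{m(x_0,r)}\le(1+\log_2k)\nu(q).
\]
Since $p\lambda r\le\nu(q)$ and $p$ is comparable to $k$, \eqref{half} follows for large $k$.

\emph{Step 2.} Subdivide repeatedly, and let $\nu_i(x)$ be the value of $\nu$ on the cube of side $s_i=k^{-i}s_0$ containing $x$. With $\vartheta=1-k^{-n}/2$, \eqref{half} gives $\int_Q\nu_{i+1}\le\vartheta\int_Q\nu_i+C$. Hence $\int_Q\nu_i\le C(\lambda\vartheta^i+1)$.

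Let $i_*$ be the least index with $\lambda\vartheta^{i_*}\le1$ and $s_{i_*}\le\lambda^{-2}$. Then $i_*\le C\log\lambda$. By Markov's inequality, outside a set of measure $\varepsilon/2$,
\[
\nu_{i_*}(x)\le C,\qquad \log\frac{m(x,s_0)}{m(x,s_{i_*})}\le C\sum_{i\le i_*}\nu_i(x)\le C\lambda.
\]
Take $h$ to be a small fixed multiple of $s_{i_*}$, so that the points within $5h$ of the faces of the last cubes have measure at most $\varepsilon/2$. For the remaining $x$ we have $m(x,4h)\ge m(x,s_{i_*})/C\ge e^{-C\lambda}$. Also, for $x'$ and $\rho$ as in \eqref{goodpt},
\[
m(x,4h)\le m(x',5h)\le(10h/\rho)^Cm(x',\rho).
\]
This proves the lemma.
\end{proof}

At such a point, one component controls both, provided that the coupling does not vanish there.

\begin{lemma}\label{one}
Fix $\varepsilon>0$, $p\ge1$ and a function $\varpi$ with $\varpi(\rho)\to0$ as $\rho\to0$. Let $0<h\le\lambda^{-1}$, $B(x,h)\subset G$ and $\varepsilon\le|c(x)|\le R$, and let $\omega\subset\Omega$ be measurable. Suppose that, for $0<\rho\le h$,
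\begin{equation}\label{leb}
\rho^{-n}\int_{B(x,\rho)}\big(|c-c(x)|+1_{\Omega\setminus\omega}\big)\le\varpi(\rho)
\end{equation}
and $m(x,\rho)\ge\rho^pm(x,h)$. Then, for $j=1,2$,
\[
m(x,h)\le h^{-C}\big(\delta+\|U_j\|_{L^2(\omega\cap B(x,h))}\big),\qquad C=C(n,R,\varepsilon,p,\varpi).
\]
\end{lemma}

\begin{proof}
Denote the quantity in parentheses by $\delta_1$, and write $\|\cdot\|_\rho$ for the norm of $L^2(B(x,\rho))$. Put
\[
X(\rho)=\rho^{-2}\|y\|_\rho+\|z\|_\rho\quad(j=1),\qquad X(\rho)=\|y\|_\rho+\rho^{-4}\|z\|_\rho\quad(j=2).
\]
We claim that for each $\eta>0$ there is $\gamma=\gamma(\eta,n,R,\varepsilon,\varpi)\in(0,1)$ such that
\begin{equation}\label{step}
X(\rho/2)\le\eta X(\rho)+\rho^{-5}\delta_1,\qquad0<\rho\le\gamma h.
\end{equation}
If not, there is a sequence of counterexamples with $\lambda\rho\to0$. Since $X(\rho/2)\le16X(\rho)$, they satisfy $\delta_1\le16\rho^5X(\rho)$. Rescale $B(x,\rho)$ to the unit ball, preserving $L^2$ norms. Multiply $U_j$ by $\rho^{-2j}$ and divide both components by $X(\rho)$. We obtain functions with $\|\tilde y\|+\|\tilde z\|=1$ which satisfy, up to errors tending to $0$ in $L^2$,
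\[
\Delta\tilde y=\tilde c\tilde z,\quad\Delta^2\tilde z=0\quad(j=1),\qquad
\Delta\tilde y=0,\quad\Delta^2\tilde z=-\tilde c\tilde y\quad(j=2).
\]
By interior regularity, a subsequence converges in $L^2_{\rm loc}$. By \eqref{leb}, we may assume that $\tilde c$ tends in $L^2$ to a nonzero constant. The $j$-th component tends to $0$ in $L^2$ on sets whose complements have measure tending to $0$, so its limit is $0$. The limit equation shows that the other limit is $0$ too. This contradicts $X(\rho/2)>\eta X(\rho)$ and proves \eqref{step}.

Take $\eta=2^{-p-3}$ and $\rho_i=2^{-i}\gamma h$. Iteration of \eqref{step} gives
\[
X(\rho_i)\le C\eta^ih^{-4}m(x,h)+\rho_i^{-5}\delta_1.
\]
Interior regularity for $\Delta^2$ gives $m(x,\rho/2)\le C\rho^{-2}(X(\rho)+\delta)$ for $\rho\le h$. Together with $m(x,\rho_i/2)\ge(\rho_i/2)^pm(x,h)$, these yield
\[
m(x,h)\le C2^{-i}h^{-p-6}m(x,h)+C\rho_i^{-p-7}\delta_1.
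\]
Choose the least $i$ for which $C2^{-i}h^{-p-6}\le1/2$. Since $h\le1/2$, the lemma follows.
\end{proof}

\section{Two observability inequalities for the coupled elliptic system}\label{s4}

For a measurable set $\omega\subset\Omega$ and $j\in\{1,2\}$, consider the inequality
\begin{equation}\label{obs}
\|U\|\le Ce^{C|\tau|}\big(\|(L_c-\tau^2)U\|+\|U_j\|_{L^2(\omega)}\big),\qquad\tau\in\R,\ U\in D(L_0),
\end{equation}
where $C$ may depend on $c$ and $\omega$.

\begin{theorem}\label{o1}
Let $c\in L^\infty(\Omega)$ be real. If $c\not\equiv0$ on $\omega$, then \eqref{obs} holds for $j=1,2$.
\end{theorem}

\begin{theorem}\label{o2}
Let $c_*\in L^\infty(\Omega)$ be real. For $\PP$-almost every $\xi$, the coupling $c=c_*+c_\xi$ satisfies \eqref{obs} for $j=1,2$ and for every $\omega$ of positive measure.
\end{theorem}

In both cases it suffices to prove the inequality with constant $e^{C\lambda}$ for all large integers $\lambda$ and all $E=\tau^2\in[0,\lambda^2]$. In particular, low frequencies need no separate argument.

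\begin{proof}[Proof of Theorem \ref{o1}]
By the theorems of Lebesgue and Egorov, there are a closed cube $Q\subset\Omega$ and a set $\cF\subset\omega\cap Q$ of positive measure on which $|c|\ge\varepsilon>0$ and \eqref{leb} holds for small $\rho$ with a single $\varpi$.

Let $\|U\|=1$, and suppose that $\|F\|+\|U_j\|_{L^2(\omega)}<\delta\le1$. By \eqref{ineq} and Lemma \ref{glob}(ii), $(U,\delta)$ is normalized for $(\Omega,Q,C)$. Lemma \ref{good} provides $x\in\cF$ satisfying \eqref{goodpt}. Lemma \ref{one} then gives
\[
h^Ce^{-C\lambda}\le m(x,h)\le2h^{-C}\delta.
\]
Since $h\ge\lambda^{-C}$, we get $\delta\ge e^{-C\lambda}$, as required.
\end{proof}

Theorem \ref{o2} needs two more lemmas. The first is a sublevel set estimate in the spirit of the quantitative Sard theorems of \cite{YC}. It uses the following facts from real algebraic geometry.

\begin{itemize}
\item A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on $\R^N$ is $C^2$ outside a closed null set. The boundary of a semialgebraic set is null. See \cite[Chapters 4, 6 and 7]{vdD}.
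\item Let a subset of $\R$ be defined by a first-order formula with a bounded number of variables and a bounded number of real polynomials, of degree at most $D\ge2$. Then it has at most $D^C$ connected components, with $C$ depending only on these two bounds. This follows from the size of a cylindrical decomposition \cite[Chapter 11]{BPR}.
\end{itemize}

\begin{lemma}\label{alg}
Let $M(\xi,E)$ be a $(\kappa+1)\times\kappa$ real matrix whose entries are polynomials of degree at most $D\ge1$ in $(\xi,E)\in\R^N\times\R$. Let $I$ be a compact interval, and put
\[
s(\xi)=\min\{|M(\xi,E)u|:\ E\in I,\ |u|=1\}.
\]
Let $\cU\subset[-1,1]^N$ be measurable and $\delta,\gamma\in(0,1]$. Assume that, whenever $\xi\in\cU$, $E\in I$ and unit vectors $u,w$ satisfy $|Mu|\le\delta$ and $|M^\top w|\le\delta$, we have
\[
|\ip{(\partial_\zeta^2M)u}{w}|\ge\gamma|\zeta|^2
\]
for all directions $\zeta$ in some subspace of $\R^N$ of dimension $2\kappa+3$. Then, for the uniform probability on $[-1,1]^N$ and an absolute constant $C$,
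\[
\PP\{\xi\in\cU:\ s(\xi)\le\delta\}\le N^3(2\kappa D)^C\gamma^{-1}\sqrt\delta.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} For each $\xi$ there are $E\in I$ and unit vectors $u,w$ such that
\begin{equation}\label{sing}
Mu=sw,\qquad M^\top w=su,\qquad \ip{(\partial_EM)u}{w}=0\ \text{ if $E$ is interior to $I$}.
\end{equation}
Indeed, take a minimizing pair $(E,u)$. If $s>0$, put $w=Mu/s$. If $s=0$, then $\dim\Ran M\le\kappa-1$, so we can take $w\in\R^{\kappa+1}$ orthogonal to $\Ran M$ and to $(\partial_EM)u$.

Select $(E,u,w)$ semialgebraically in $\xi$. On an open set $O$ of full measure, $s,E,u,w$ are $C^2$, and $E$ is locally either interior to $I$ or constant. Differentiate $s=\ip{Mu}{w}$, using \eqref{sing} and $|u|=|w|=1$. This gives
\[
\partial_\zeta s=\ip{(\partial_\zeta M)u}{w}\quad\text{in }O,\qquad\zeta\in\R^N.
\]
Let $\xi\in O\cap\cU$ and $s(\xi)\le\delta$. The differential of $(E,u,w)$ at $\xi$ has rank at most $2\kappa+2$. It therefore annihilates some $\zeta\ne0$ in the subspace given by the hypothesis. For this $\zeta$, a second differentiation gives $\partial_\zeta^2s(\xi)=\ip{(\partial_\zeta^2M)u}{w}$. Hence $|\partial_i\partial_ks(\xi)|\ge\gamma/N$ for some $i,k$.

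\emph{Step 2.} Up to a null set, the set to be estimated is thus covered by the following subsets of $O$:
\begin{equation}\label{cover}
\{s\le\delta,\ |\partial_ks|\ge\sqrt\delta\},\qquad\{|\partial_ks|\le\sqrt\delta,\ |\partial_i\partial_ks|\ge\gamma/N\},\qquad1\le i,k\le N.
\end{equation}
The number $s(\xi)$ is the least $r\ge0$ such that $\det(M^\top M-r^2)=0$ for some $E\in I$. This determinant has degree at most $2\kappa D$. Freeze all coordinates except $\xi_i$ and $\xi_k$. The graphs of $s$ and of $\partial_ks$ (where it exists) are then defined by formulas whose numbers of variables and of polynomials are absolute constants.

Let $f$ be the restriction of $s$ or $\partial_ks$ to a line parallel to an axis. It follows that each level set of $f$ has at most $\mathcal N=(2\kappa D)^C$ isolated points. By the one-dimensional area formula, the set of points of $O$ on that line with $|f|\le a$ and $|f'|\ge b>0$ has length at most $2a\mathcal N/b$. By Fubini's theorem, the sets \eqref{cover} have total probability at most $N\mathcal N\sqrt\delta+N^3\mathcal N\gamma^{-1}\sqrt\delta$.
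\end{proof}

For the rest of this section $c=c_*+c_\xi$, the number $R$ bounds $\|c\|_{L^\infty}$ for all $\xi$, and $j\in\{1,2\}$ is fixed. Let $B=B(x_0,r)$ be a ball with $r\le r_0(n,R)$ small and $\overline{B(x_0,5r)}\subset\Omega\setminus Q_0$. Let $G$ be the component of $\Omega\setminus\overline{B(x_0,2r)}$ that contains $Q_0$; for $n\ge2$ there is only one component. Put
\[
K=G\cap\{3r\le|x-x_0|\le4r\}.
\]
The next lemma represents the value $U_j(x)$ by a vector $b\in\cH$. It also shows that, for many $x$, the source $b$ can be detected from $G$.

\begin{lemma}\label{test}
There are vectors $b(x,E)\in\cH$, $x\in B$, supported in $\overline{B(x_0,2r)}$, continuous in $x$, polynomial of degree at most $n+1$ in $E$, and independent of $\xi$, such that the following hold for large $\lambda$, uniformly in $\xi$.

{\rm(i)} We have $\|b\|+\|\partial_Eb\|\le\lambda^C$ and, for $U\in D(L_0)$,
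\begin{equation}\label{rep}
\|U_j-\ip{U}{b(\cdot,E)}\|_{L^2(B)}\le\lambda^C\|(L_c-E)U\|_{L^2(B(x_0,2r))}.
\end{equation}

{\rm(ii)} There is $C_1$ with the following property. For every compact interval $I\subset[0,\lambda^2]$ of length at most $e^{-C_1\lambda}$, there is a measurable set $B_I\subset B$, independent of $\xi$, such that $|B_I|\ge|B|/3$ and
\begin{equation}\label{rad}
\|V\|+|\beta|\le e^{C_1\lambda}\big(\|(L_c-E)V+\beta b(x,E)\|+\|\hat V\|_{L^2(K)}\big)
\end{equation}
for all $x\in B_I$, $E\in I$, $V\in D(L_0)$ and $\beta\in\R$.
\end{lemma}

\begin{proof}
(i) Let $\Phi$ be the diagonal matrix of fundamental solutions of $-\Delta$ and $\Delta^2$ in $\R^n$. For $\chi\in C_0^\infty(B(x_0,2r))$,
\[
\chi U=\mathcal K_\chi U+\Phi*(\chi F),\qquad \mathcal K_\chi U=\Phi*\big([L_0,\chi]U-\chi(c_*J-E)U\big).
\]
The operator $\mathcal K_\chi$ is affine in $E$ and depends only on the values of $U$ on the support of $\chi$. For $2\le p<\infty$ it maps $L^p$ to $W^{1,p}_{\rm loc}$, with bounds $C\lambda^2$.

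Take $n+1$ such cutoffs, each equal to $1$ near the support of the next, and the last equal to $1$ near $\overline B$. By Sobolev's embedding, the composition $\mathcal K$ of the corresponding operators maps $L^2(B(x_0,2r))$ into a H\"older space on $\overline B$. Define $b$ by $\ip{U}{b(x,E)}=(\mathcal KU)_j(x)$. Iterating the identity above gives \eqref{rep}.

(ii) Fix $E_0\in I$. We shall construct $B_I$ so that, for each $x\in B_I$, some $W\in D(L_0)$ vanishing on $Q_0$ satisfies
\begin{equation}\label{W}
\operatorname{supp}(L_c-E_0)W\subset K,\qquad\|W\|+\|(L_c-E_0)W\|\le e^{C\lambda},\qquad|W_j(x)|\ge e^{-C\lambda}.
\end{equation}
This suffices. By (i), $W_j$ is continuous in $B$ and $W_j(x)=\ip{W}{b(x,E_0)}$. Therefore
\[
\beta W_j(x)=\ip{(L_c-E_0)V+\beta b(x,E_0)}{W}-\ip{V}{(L_c-E_0)W}.
\]
This bounds $\beta$, and Lemma \ref{glob}(ii), applied with a ball in $K$, then bounds $V$. So \eqref{rad} holds at $E_0$ with a constant $e^{C\lambda}$. Replacing $E_0$ by $E\in I$ causes an error at most $\lambda^C|I|(\|V\|+|\beta|)$ inside the parentheses, which is absorbed if $C_1$ is large.

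\emph{The case $n\ge2$.} For $u\in C_0^\infty(B(x_0,5r))$ and $t\in\R$,
\[
\ip{(\Delta+t)u}{2(x-x_0)\cdot\nabla u+nu}=-2\|\nabla u\|^2.
\]
With Poincar\'e's inequality this gives the classical bound $\|u\|\le C(n)r^2\|(\Delta+t)u\|$. By duality, the operators $-\Delta-E_0$ and $\Delta^2-E_0=(\Delta+\sqrt{E_0})(\Delta-\sqrt{E_0})$ have right inverses on $L^2(B(x_0,5r))$ of norm at most $C(n)r^2$.

Fix a vector $k\in\R^n$ with $|k|^{2j}=E_0$. Consider the two solutions of the uncoupled system whose $j$-th components are $\cos(k\cdot x)$ and $\sin(k\cdot x)$ and whose other components vanish. For small $r_0$, a Neumann series corrects them to solutions of $(L_c-E_0)W=0$ in $B(x_0,5r)$. The corrections have norm at most $C(n,R)r^2|B|^{1/2}$.

By Chebyshev's inequality, both corrections are at most $1/5$ in modulus on a set $B_I\subset B$ with $|B_I|\ge|B|/3$. At each point of $B_I$, one of the two solutions has $|W_j|\ge1/2$. Multiply it by a cutoff equal to $1$ on $B(x_0,3r)$ and supported in $B(x_0,4r)$. Interior regularity gives \eqref{W}.

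\emph{The case $n=1$.} We may assume that $\Omega=(0,l)$ and that $Q_0$ lies to the left of $B$. Consider solutions of the differential system $(L_c-E_0)W=0$ on $[x_0-5r,l]$. By \eqref{ineq} and Gronwall's lemma, the sizes of their Cauchy data at any two points differ by a factor at most $e^{C\lambda}$. For two solutions, the form
\[
[U,\tilde U]=y\tilde y'-y'\tilde y+z'''\tilde z-z''\tilde z'+z'\tilde z''-z\tilde z'''
\]
is constant. Let $W^1,W^2,W^3$ be the solutions for which $(y,z,z'')(l)=0$ and $(y',z',z''')(l)$ runs through the standard basis. Put $f=\sum_i|W^i_j|$.

For $x'\in B$, let $Z$ be the solution whose Cauchy data at $x'$ vanish except for $Z_j^{(2j-1)}(x')=1$. Evaluating $[Z,W^i]$ at $x'$ and at $l$ gives
\[
|Z_1(l)|+|Z_2(l)|+|Z_2''(l)|=f(x').
\]
So $Z$ is a combination of the $W^i$ with coefficients at most $e^{C\lambda}$, plus a solution bounded by $e^{C\lambda}f(x')$. Hence $|Z_j(x)|\le e^{C\lambda}(f(x)+f(x'))$.

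On the other hand, Taylor's formula gives $|Z_j(x'+\rho)|\ge\rho^3/12$ for $\rho=e^{-C'\lambda}$ with $C'$ large. Thus $f\ge e^{-C\lambda}$ at one of the points $x'$ and $x'+\rho$. The set $B_I=\{x\in B:f(x)\ge e^{-C\lambda}\}$ therefore has measure at least $(|B|-\rho)/2\ge|B|/3$. To obtain \eqref{W}, multiply a suitable $W^i$ by a cutoff equal to $0$ to the left of $x_0-4r$ and to $1$ to the right of $x_0-3r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{o2}]
There are five steps.

\medskip
\emph{Step 1. Preliminary reductions.} Consider the set of points of $Q_0$ at which all the functions $(\Delta\theta_0)((x-x_q)/\ell_g)$ vanish. It misses a fixed proportion of every dyadic cube, so it is null by Lebesgue's density theorem. Hence $\PP\{c(x)=0\}=0$ for almost every $x\in Q_0$. By Fubini's theorem, almost surely $c\ne0$ almost everywhere in $Q_0$. Theorem \ref{o1} then covers every $\omega$ with $|\omega\cap Q_0|>0$.

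Any other $\omega$ of positive measure satisfies
\begin{equation}\label{dens}
|B\setminus\omega|\le|B|/8
\end{equation}
for some ball $B$ as in Lemma \ref{test}, with rational centre and radius. There are countably many such balls. We fix one and treat all $\omega$ satisfying \eqref{dens} at once.

Next, let $\xi^0$ be such that $c_*+c_{\xi^0}\not\equiv0$ in $Q_0$. Choose $\varepsilon>0$ and $\cF\subset Q_0$ of positive measure on which $|c_*+c_{\xi^0}|\ge2\varepsilon$. By Egorov's theorem we may also require that $\rho^{-n}\int_{B(x,\rho)}|c_*-c_*(x)|\to0$ uniformly for $x\in\cF$. Put
\[
\cU=\{\xi\in\Xi:\ \|c_\xi-c_{\xi^0}\|_{L^\infty}<\varepsilon\}.
\]
These sets are open in the compact metrizable space $\Xi$, so countably many of them cover almost all of $\Xi$. We fix one of them.

The functions $c_\xi$ are uniformly Lipschitz. Thus, uniformly for $\xi\in\cU$, we have $|c|\ge\varepsilon$ on $\cF$, and \eqref{leb} holds on $\cF$ with $\Omega$ in place of $\omega$. By Egorov's theorem again, there is $\cF'\subset\cF$ of positive measure on which \eqref{leb} holds uniformly with $\cF$ in place of $\omega$. In Steps 2--4, all constants are uniform for $\xi\in\cU$, and $\lambda$ is large.

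\medskip
\emph{Step 2. Reduction to a matrix.} We use the classical Schur complement (Feshbach) reduction. Let $\Lambda=2(R+\lambda^2)$, and let $\Pi$ be the spectral projection of $L_0$ on $[0,\Lambda]$. Its rank satisfies $1\le\kappa\le C\lambda^n$. Put
\[
Y=cJ-E,\qquad S=L_0^{-1}(1-\Pi),\qquad T=(1+SY)^{-1}=\sum_{i\ge0}(-SY)^i,\qquad\cR=TS.
\]
The series converges because $\|Y\|\le\Lambda/2$ and $\|S\|\le1/\Lambda$. The operators $YT$ and $\cR$ are symmetric, and $T^*=1-YTS$.

Let $I$ and $B_I$ be as in Lemma \ref{test}. For $x\in B_I$, $E\in I$ and $b=b(x,E)$, define
\[
M=M(\xi,E):\Ran\Pi\to\Ran\Pi\times\R,\qquad Mu=\big(L_0u+\Pi YTu,\ \ip{Tu}{b}\big).
\]
For $u\in\Ran\Pi$ and $w=(v,\beta)\in\Ran\Pi\times\R$, set
\[
U=Tu,\qquad V=T(v-\beta Sb).
\]
Then $U=u-SYU$ and $V=v-\beta Sb-SYV$. So $U,V\in D(L_0)$, $\Pi U=u$ and $\Pi V=v$. Applying $L_0+Y$ gives
\begin{equation}\label{MM}
Mu=\big((L_c-E)U,\ip{U}{b}\big),\qquad M^\top w=(L_c-E)V+\beta b.
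\end{equation}
For a finitely supported direction $\zeta$, we have $\partial_\zeta Y=c_\zeta J$ and
\[
\partial_\zeta T=-\cR c_\zeta JT,\qquad\partial_\zeta(YT)=T^*c_\zeta JT.
\]
Hence $\ip{(\partial_\zeta M)u}{w}=\ip{c_\zeta JU}{V}$. Differentiating again, with $u$ and $w$ fixed, gives
\begin{equation}\label{hess}
\ip{(\partial_\zeta^2M)u}{w}=-2\ip{\cR c_\zeta JU}{c_\zeta JV}.
\end{equation}
Finally, $\cR=S-S(YT)S$ and $\|YT\|\le\Lambda$. Since $S=L_0^{-1}-L_0^{-1}\Pi$, it follows that
\begin{equation}\label{Rapp}
|\ip{(\cR-L_0^{-1})f_1}{f_2}|\le2\Lambda\|L_0^{-1}f_1\|\,\|L_0^{-1}f_2\|,\qquad f_1,f_2\in\cH.
\end{equation}

Steps 3 and 4 prove the following statement.

\medskip\noindent
{\bf Claim.} \emph{There is $C_2$ with the following property. Let $\xi\in\cU$, $x\in B_I$ and $E\in I$. Let $u,w$ be unit vectors with $|Mu|\le e^{-C_2\lambda}$ and $|M^\top w|\le e^{-C_2\lambda}$. Then there are $g\le C_2\log\lambda$ and $2\kappa+3$ cubes of $\mathcal Q_g$ such that}
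\[
|\ip{(\partial_\zeta^2M)u}{w}|\ge e^{-C_2\lambda}|\zeta|^2
\]
\emph{for every $\zeta$ whose nonzero coordinates belong to these cubes.}

\medskip
\emph{Step 3. A ball on which $U_2V_2$ is not small.} In Steps 3 and 4 the constants $C$ do not depend on $C_2$, which is chosen last. Put $\delta=e^{-C_2\lambda/2}$.

By interior regularity, $\|f\|_{L^\infty(Q_0)}\le\lambda^C\|f\|$ for $f\in\Ran\Pi$. Also $b=0$ in $G$. So \eqref{MM} shows that $(L_c-E)U$ and $(L_c-E)V$ are bounded by $\delta$ both in $L^2(G)$ and in $L^\infty(Q_0)$.

We have $\|U\|\ge1$ and $\|V\|+|\beta|\ge1$, while $\|\hat U\|+\|\hat V\|\le\lambda^C$ by \eqref{ineq}. By Lemma \ref{glob}(ii) and \eqref{rad}, both $(U,\delta)$ and $(V,\delta)$ are normalized for $(G,K,C)$. Lemma \ref{good}, with $Q=Q_0$, gives a point $x_1\in\cF'$ satisfying \eqref{goodpt} for both pairs, with the same $h$. Put
\[
a_U=m_U(x_1,4h)\ge e^{-C\lambda},\qquad a_V=m_V(x_1,4h)\ge e^{-C\lambda}.
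\]
Interior estimates for \eqref{ineq} at the scale $h$ give, almost everywhere in $B(x_1,3h)$,
\begin{equation}\label{sup}
|U|+|\nabla U|+|\Delta U|\le\lambda^Ca_U,\qquad|V|+|\nabla V|+|\Delta V|\le\lambda^Ca_V.
\end{equation}

Apply Lemma \ref{one} to the second component of $U$, at $x_1$ and with the set $\cF$. Together with \eqref{goodpt}, it gives
\[
a_U\le\lambda^C\big(\delta+\|U_2\|_{L^2(\cF\cap B(x_1,h))}\big).
\]
For large $C_2$ the term $\delta$ is absorbed. So $|U_2(x_2)|\ge\lambda^{-C}a_U$ at some $x_2\in\cF\cap B(x_1,h)$. By \eqref{sup}, such a bound persists on a ball $B(x_2,2h')$ with $\lambda^{-C}\le h'\le h/2$.

Now apply Lemma \ref{one} to the second component of $V$, at $x_2$, with radius $h'$ and with the set $\Omega$. This is allowed because $x_2\in\cF$ and \eqref{goodpt} holds with $x'=x_2$. In the same way, $|V_2(x_3)|\ge\lambda^{-C}a_V$ at some $x_3\in B(x_2,h')$. By \eqref{sup} again, there is a ball $B'\subset B(x_1,2h)\subset Q_0$, of radius at least $\lambda^{-C}$, on which
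\begin{equation}\label{prod}
U_2V_2\ \text{has a constant sign, and}\quad|U_2V_2|\ge\lambda^{-C}a_Ua_V.
\end{equation}

\medskip
\emph{Step 4. The second derivative.} Let $g=\lceil C_3\log\lambda\rceil$. If $C_3$ is large, then $B'$ contains $2\kappa+3$ cubes of $\mathcal Q_g$. For $\zeta$ supported on them, $c_\zeta=\Delta\theta$ with
\[
\theta=2^{-g^2}\ell_g^2\sum_q\zeta_q\,\theta_0\Big(\frac{\cdot-x_q}{\ell_g}\Big).
\]
The terms have disjoint supports, so
\begin{equation}\label{theta}
\|\theta\|\le C\ell_g\|\nabla\theta\|,\qquad\|\nabla\theta\|^2=2^{-2g^2}\ell_g^{n+2}\|\nabla\theta_0\|^2|\zeta|^2.
\end{equation}
If $f$ is a component of $U$, then $f\Delta\theta=\Delta(f\theta)-2\operatorname{div}(\theta\nabla f)+\theta\Delta f$. By \eqref{sup} and the boundedness of $A^{-1}:H^{-1}\to H_0^1$,
\begin{equation}\label{comm}
\|A^{-1}(f\Delta\theta)\|+\|\nabla A^{-1}(f\Delta\theta)+f\nabla\theta\|\le\lambda^Ca_U\|\theta\|.
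\end{equation}
The same holds for the components of $V$, with $a_V$ in place of $a_U$. Moreover,
\[
\ip{L_0^{-1}c_\zeta JU}{c_\zeta JV}=\ip{\nabla A^{-1}(U_2\Delta\theta)}{\nabla A^{-1}(V_2\Delta\theta)}+\ip{A^{-1}(U_1\Delta\theta)}{A^{-1}(V_1\Delta\theta)}.
\]
Combining this with \eqref{Rapp}, \eqref{sup}, \eqref{theta} and \eqref{comm}, we obtain
\[
\Big|\ip{\cR c_\zeta JU}{c_\zeta JV}-\int U_2V_2|\nabla\theta|^2\Big|\le\lambda^C\ell_g\,a_Ua_V\|\nabla\theta\|^2,
\]
with $C$ independent of $C_3$. Fix $C_3$ so large that, by \eqref{prod}, the right side is at most half the modulus of the integral. Since $g^2=O(\log^2\lambda)$, \eqref{hess} and \eqref{theta} give
\[
|\ip{(\partial_\zeta^2M)u}{w}|\ge\lambda^{-C}a_Ua_V\|\nabla\theta\|^2\ge e^{-C\lambda}|\zeta|^2.
\]
The Claim follows by taking $C_2$ large.

\medskip
\emph{Step 5. The probability estimate.} From now on let $\delta=e^{-2(C_1+C_2+1)\lambda}$. Define $\widetilde M$ like $M$, but with the series for $T$ stopped at the index $D=\lceil2\log(1/\delta)\rceil$. This matrix is a polynomial in $(\xi,E)$ of degree at most $D+n+1$. Since $\|SY\|\le1/2$ and $\|c_\zeta\|_{L^\infty}\le C|\zeta|$,
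\begin{equation}\label{trunc}
\|M-\widetilde M\|+\sup_{|\zeta|=1}\|\partial_\zeta^2(M-\widetilde M)\|\le\lambda^CD^22^{-D}\le\delta.
\end{equation}
Call $x\in B_I$ \emph{bad} for $(\xi,I)$ if $|\widetilde M(\xi,E)u|\le2\delta$ for some $E\in I$ and some unit vector $u$. This condition is jointly measurable in $(\xi,x)$.

Fix $I$ and $x$, and freeze the coordinates $\xi_q$ of generation greater than $C_2\log\lambda$. There remain $N\le\lambda^C$ coordinates. By the Claim and \eqref{trunc}, Lemma \ref{alg} applies to $\widetilde M$ on the corresponding section of $\cU$, with threshold $2\delta$ and $\gamma=\frac12e^{-C_2\lambda}$. Integrating over the frozen coordinates, we get
\[
\PP\{\xi\in\cU:\ x\text{ is bad for }(\xi,I)\}\le\lambda^Ce^{C_2\lambda}\sqrt\delta=\lambda^Ce^{-(C_1+1)\lambda}.
\]
Cover $[0,\lambda^2]$ by at most $2\lambda^2e^{C_1\lambda}$ intervals $I$. By Fubini's theorem,
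\[
\int_\cU\sum_I\big|\{x\in B_I:\ x\text{ is bad for }(\xi,I)\}\big|\,d\PP(\xi)\le\lambda^Ce^{-\lambda}.
\]
The right side is summable over integers $\lambda$, so the integrand tends to $0$ for almost every $\xi\in\cU$. Fix such a $\xi$. For all large $\lambda$ and each $E\in[0,\lambda^2]$, there is then a set of points $x\in B$, of measure at least $|B|/4$, for which
\begin{equation}\label{low}
|Mu|\ge\delta|u|,\qquad u\in\Ran\Pi.
\end{equation}

Now let $U\in D(L_0)$ be arbitrary, and put $F=(L_c-E)U$ and $u=\Pi U$. Applying $S$ to the equation gives $U=Tu+\cR F$. Since $\Pi\cR=0$,
\[
Mu=\big(\Pi F-\Pi Y\cR F,\ \ip{U-\cR F}{b}\big).
\]
Thus \eqref{low} implies
\[
\|U\|\le\lambda^C\delta^{-1}\big(\|F\|+|\ip{U}{b(x,E)}|\big).
\]
If $\omega$ satisfies \eqref{dens}, this holds for all $x$ in a subset of $\omega\cap B$ of measure at least $|B|/8$. Square, integrate over this subset, and use \eqref{rep}. We obtain $\|U\|\le e^{C\lambda}(\|F\|+\|U_j\|_{L^2(\omega)})$. The exceptional set of $\xi$ depends only on $j$, $B$ and $\cU$, which range over countable families. This proves the theorem.
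\end{proof}

\section{Proof of the main results}\label{s5}

We use the following result of Burq \cite[Theorem 3]{B}, in the form given by Batty and Duyckaerts \cite[Theorem 1.5]{BD}.

\begin{lemma}\label{BD}
Let $\cA$ generate a bounded $C_0$-semigroup on a Hilbert space $H$. Suppose that $\cA$ has no spectrum on $i\R$ and that $\|(\cA-i\tau)^{-1}\|\le Ce^{C|\tau|}$ for $\tau\in\R$. Then \eqref{decay} holds for every integer $k\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{t4}, \ref{t1} and \ref{t2}]
Let $\Xi_*$ be the set of full probability given by Theorem \ref{o2}. Put $j=2-\alpha$ and $\omega=\{d\ge d_0\}$, with $d_0>0$ small. In the setting of Theorem \ref{t1} we have $|\omega|>0$, and in that of Theorem \ref{t2} we have $c\not\equiv0$ on $\omega$. So \eqref{obs} holds in both cases. It extends to complex $U$ by taking real and imaginary parts.

By \eqref{pos}, the energy defines an equivalent norm on $H$. In this norm $\cA$ is a bounded dissipative perturbation of a skew-adjoint operator, so it generates a contraction semigroup. Moreover $\cA$ has a compact inverse. Its resolvent is therefore bounded near $0$, and it suffices to prove an a priori bound for $|\tau|\ge\tau_0>0$.

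Let $(i\tau-\cA)(U,U')=(F_0,F_1)$. Then $U'=i\tau U-F_0$ and
\[
(L_c-\tau^2+i\tau\mathcal D)U=F_2,\qquad F_2=F_1+(i\tau+\mathcal D)F_0.
\]
Pair this equation with $U$ and take imaginary and real parts:
\begin{equation}\label{en}
|\tau|\ip{\mathcal DU}{U}\le\|F_2\|\|U\|,\qquad\ip{L_cU}{U}\le\tau^2\|U\|^2+\|F_2\|\|U\|.
\end{equation}
Both $\|\mathcal DU\|$ and $\|U_j\|_{L^2(\omega)}$ are at most $C\ip{\mathcal DU}{U}^{1/2}$. Hence \eqref{obs} gives
\[
\|U\|\le Ce^{C|\tau|}\big(\|F_2\|+\|F_2\|^{1/2}\|U\|^{1/2}\big),
\]
and so $\|U\|\le Ce^{C|\tau|}\|F_2\|$. The second inequality in \eqref{en} now yields
\[
\|(U,U')\|_H\le Ce^{C|\tau|}\|(F_0,F_1)\|_H.
\]
This proves Theorem \ref{t4}. Theorems \ref{t1} and \ref{t2} follow from Lemma \ref{BD}.
\end{proof}

The counterexample rests on finitely many moment conditions. Obstructions of this kind are known for one-dimensional parabolic cascade systems \cite{BO}. Here they have to be met with a nonnegative coupling that acts in both equations.

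\begin{proof}[Proof of Theorem \ref{t3}]
Let $j=2-\alpha$ and $k=3-j$. We construct an eigenfunction $U$ of $L_c$, with eigenvalue $E>0$, such that $U_j=0$ outside $\Sigma$. Then $\cos(\sqrt E\,t)U$ solves \eqref{sys} whenever $d=0$ in $\Sigma$. All functions below are real and radial (even, if $n=1$).

\emph{Step 1.} Let $\phi$ be a normalized radial Dirichlet eigenfunction, with $A^k\phi=E_0\phi$ and $E_0$ large. Let $v_1^E,\dots,v_{2j}^E$ be a basis, smooth in $E$, of the radial solutions of $((-\Delta)^j-E)v=0$ in $\R^n\setminus\{0\}$. We claim that $v\phi$ changes sign in $\Sigma$ for every nonzero such solution $v$ with $E=E_0$.

We count zeros in $(r_1,r_2)$. If $j=1$, Sturm's comparison theorem shows that $v$ has at least $E_0^{1/2}/C$ simple zeros, while $\phi$ has at most $CE_0^{1/4}$ zeros.

If $j=2$, then $\phi$ has at least $E_0^{1/2}/C$ simple zeros. Suppose that $v$ has four zeros in a subinterval of length $\ell\le1$. Rolle's theorem gives $\|v^{(i)}\|_\infty\le\ell^{4-i}\|v^{(4)}\|_\infty$ there for $0\le i\le3$, and the equation forces $C\ell+E_0\ell^4\ge1$. So $v$ has at most $CE_0^{1/4}$ zeros.

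In both cases one factor has a simple zero at which the other does not vanish. This proves the claim.

\emph{Step 2.} Choose a smooth $\chi$ which is positive in $\Sigma$ and zero elsewhere. For $p\in\R^{2j}$ put
\[
a_p=\chi\exp\Big(\phi\sum_{i=1}^{2j}p_iv_i^{E_0}\Big),\qquad\Psi(p)=\int_\Sigma a_p\,dx.
\]
By Step 1 and compactness of the unit sphere of $\R^{2j}$, $\Psi(p)\to\infty$ as $|p|\to\infty$. The Hessian of $\Psi$ is positive definite. At the minimum point $p^0$,
\begin{equation}\label{mom}
\int_\Sigma a_{p^0}\,\phi\,v_i^{E_0}\,dx=0,\qquad1\le i\le2j.
\end{equation}

\emph{Step 3.} For $f\in L^2$ supported in $\overline\Sigma$, let $\mathcal V_Ef$ be the radial solution of $((-\Delta)^j-E)w=-f$ that vanishes for $|x|\le r_1$. The operator $\mathcal V_E$ is bounded into $L^2(\Omega)$ and depends smoothly on $E$. By Green's formula, $\mathcal V_Ef$ vanishes for $|x|\ge r_2$ if and only if $\int fv_i^E=0$ for all $i$.

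Consider the equations
\begin{equation}\label{ift}
(A^k-E)U_k+\varepsilon^2a_p\mathcal V_E(a_pU_k)=0,\qquad\ip{U_k}{\phi}=1.
\end{equation}
The eigenvalue $E_0$ of $A^k$ is simple in the radial class. By the implicit function theorem, \eqref{ift} has a solution $(U_k,E)\in D(A^k)\times\R$ which is smooth in $(\varepsilon,p)$ near $(0,p^0)$ and equals $(\phi,E_0)$ when $\varepsilon=0$.

We also impose the $2j$ conditions
\[
\int_\Sigma a_pU_kv_i^E\,dx=0,\qquad1\le i\le2j.
\]
For $\varepsilon=0$ they read $\nabla\Psi(p)=0$. By \eqref{mom} and the invertibility of the Hessian of $\Psi$, they have a solution $p=p(\varepsilon)$ for small $\varepsilon$, with $p(\varepsilon)\to p^0$.

For small $\varepsilon>0$, put $c=\varepsilon a_{p(\varepsilon)}$ and $U_j=\mathcal V_E(cU_k)$. Then $U_j$ vanishes outside $\Sigma$, so $U\in D(L_0)$. Moreover $U\ne0$, and $L_cU=EU$ by \eqref{ift}. Finally, $c$ is positive exactly in $\Sigma$ and tends to $0$ in $C^\infty(\overline\Omega)$ as $\varepsilon\to0$. In particular, \eqref{pos} holds for small $\varepsilon$.
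\end{proof}

\end{document}
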